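# The threefold way of purification in monitored systems with a scrambled reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which universality classes of slow purification can arise from symmetry, and what selects one of them. We consider an arbitrary fixed, finite monitored circuit coupled to a reservoir of dimension $q$, which is scrambled by a Haar-random orthogonal matrix at every step. The only assumption on the circuit is that its averaged channel is unital. We prove that, under Born's rule and at times $t=xq\to\infty$, the spectrum of the state converges to a trace-weighted superposition of finitely many independent Dyson spectra, each of index $\beta=1$, $2$ or $4$. The indices are determined by an emergent symmetry algebra that moves with the measurement record. They are not determined by the scrambling group: all three occur with the same real gates and different Pauli measurements. Under a spanning condition, the ten Altland–Zirnbauer constraints on the Kraus operators give only these three classes. We then consider $q$-dependent, orthogonally invariant ensembles that satisfy a Lindeberg condition. They belong to the orthogonal class exactly when time reversal is broken at a rate much smaller than the inverse purification time, and to the unitary class exactly when the rate is much larger. We construct the crossover between the two.

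## Introduction

Repeated measurements turn a mixed state into a pure one. In a many-body system that scrambles faster than it is measured, this takes a time $t_{\rm P}$ exponential in the system size [2, 3]. On that scale the spectrum of the density matrix is expected to depend on $x=t/t_{\rm P}$ and on little else. The scaling functions of complex dynamics were obtained with replicas in Ref. [4], and random-matrix models were studied in Refs. [5, 6].

Gerbino, Kim, Giachetti, De Luca and Turkeshi [1] found that real dynamics has different scaling functions, and proposed that an emergent symmetry group controls the class. They asked which further classes other constraints produce. They also remarked that the index $\beta=4$ of their Dyson Brownian motion has no simple interpretation as monitored dynamics.

For Hamiltonians, the corresponding question was answered by Dyson's threefold way [7] and its tenfold extension [8]. A monitored process has more options. Its Kraus operators can preserve an indefinite or a bilinear form. A symmetry can hold only along a trajectory, in a frame that depends on the outcomes. Born's rule also correlates successive steps. It is therefore not clear that the list of classes is short, or which symmetry one should look at.

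We answer both questions for every finite monitored circuit with a unital averaged channel, coupled to a large Haar-scrambled reservoir. We assume no symmetry, irreducibility or mixing. The measurement record defines a finite-dimensional real algebra, which is transported along the trajectory. Each simple block of this algebra is real, complex or quaternionic, and contributes one Dyson spectrum. Nothing else survives the scaling limit. For example, if one Pauli operator is measured after each random orthogonal gate, then

$$
Z\ \longrightarrow\ \beta=1,\qquad Y\ \longrightarrow\ \beta=2,\qquad Y\otimes X\text{ or }Y\otimes Z\text{ at random}\ \longrightarrow\ \beta=4 .
\tag{1}
$$

In the last case the second factor acts on one extra qubit that is not scrambled.

Our second result determines how accurate a symmetry must be to count. For orthogonally invariant ensembles satisfying a Lindeberg condition, the orthogonal class is lost when time reversal is broken at a rate of order $1/t_{\rm P}$. For $L$ qubits with $t_{\rm P}=2^L$, one phase gate of angle of order $2^{-L/2}$ per step already changes the scaling functions.

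The closest rigorous result is due to Ahn [9]. He proved universality of the largest singular values for products of independent, unitarily invariant, well-conditioned complex matrices, and left the real and quaternionic cases open. For real Ginibre products, Liu and Zou [10] treat $t\ll q$. For Brownian motion on the ten classical families of symmetric spaces, the collapse to three classes is suggested by the known root multiplicities [11]. Our crossover is a counterpart of that of Pandey and Mehta [12]. Clifford scrambling, which has a class of its own [13], lies outside our setting.

The proof uses several known ideas. We follow a few vectors through the product, as Newman did [14], and recover the spectrum from finite corners, in the spirit of Olshanski and Vershik [15]. The states conditioned on the past and on the future appear in Refs. [16, 17]. The emergent algebra is a multiplicative domain in the sense of Choi [18]. It is related to dark subspaces [19] and to Ekblad's analysis of stationary bistochastic channels [20].

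Section I states the results, and Sec. II reduces the problem to finitely many vectors. Section III constructs the emergent algebra, Sec. IV takes the scaling limit, and Sec. V treats weakly broken time reversal.

## I. Framework and main results

### A. The three Dyson spectra

Let $\Omega$ be the set of $(z;y)$ with $y_1\ge y_2\ge\dots\ge0$ and $\sum_jy_j\le z$. It is complete and separable for the distance $|z-z'|+\sup_j|y_j-y_j'|$. For a positive matrix $A$, let $\operatorname{spec}A\in\Omega$ consist of its trace and its eigenvalues.

An *observable* is a continuous function $\varphi$ on the compact slice $z=1$. Examples are the individual eigenvalues of $\rho$ and products of the moments $\operatorname{Tr}\rho^n$ with $n>1$. Convergence of all observables implies convergence in distribution, in $[0,\infty]$, of the Rényi entropies $S_n$ with $n>1$.

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, with real dimension $\beta$. Over $\mathbb H$, each Kramers pair of eigenvalues is counted once and traces are real parts. Let $\gamma\in\mathbb F^k$ be a standard Gaussian vector, so that $\mathbb E\gamma\gamma^\dagger=1$. Let $B_x$ be the centered Hermitian Brownian motion whose covariance per unit time is that of $\gamma\gamma^\dagger$. Consider

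$$
dH=H^{1/2}\,dB\,H^{1/2},\qquad H_0=1_k .
\tag{2}
$$

Here $\log\det H$ is a Brownian motion with drift and $\operatorname{Tr}H$ is a positive local martingale. Hence $H$ stays positive definite. The coefficients are smooth there, so the law of $H$ is unique. Its eigenvalues perform the Dyson Brownian motion of Ref. [1].

We define the *Dyson spectrum* as the limit in law

$$
\mathsf Y_\beta(x)=\lim_{k\to\infty}\operatorname{spec}(H_x/k).
$$

Section II shows that the limit exists, that $\mathbb Ez=1$, and that its Born-weighted purity is

$$
\mathbb E\Big[z^{-1}\sum_jy_j^2\Big]=x+\Big(\frac1\beta-\frac12\Big)x^2+O(x^{5/2}).
\tag{3}
$$

The three families are thus distinct, even after a rescaling of time.

### B. A monitored circuit coupled to a reservoir

Fix integers $b$ and $d$. Let $J_a$ be Kraus operators on $\mathbb C^b\otimes\mathbb C^d$, indexed by outcomes in a standard Borel space with measure $\mu$, such that

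$$
\int J_a^\dagger J_a\,d\mu=\int J_aJ_a^\dagger\,d\mu=1 .
\tag{4}
$$

The second condition is unitality. It holds for any circuit without feedback built from unitary gates and measurements with Hermitian Kraus operators, projective or weak. We write $J_{a,uv}$, with $1\le u,v\le b$, for the $d\times d$ blocks of $J_a$.

The reservoir is $\mathbb C^q=\mathbb C^{q/b}\otimes\mathbb C^b$, and the whole system is $\mathbb C^q\otimes\mathbb C^d$. Put $K_a=1\otimes J_a$, and let $O_1,O_2,\dots$ be independent Haar orthogonal matrices acting on the reservoir. Starting from the maximally mixed state, we obtain

$$
M_t=K_{a_t}O_t\cdots K_{a_1}O_1,\qquad \rho_t=\frac{M_tM_t^\dagger}{\operatorname{Tr}M_tM_t^\dagger}.
$$

Born's rule gives the outcomes the density $\operatorname{Tr}(M_tM_t^\dagger)/qd$. We write $\langle\cdot\rangle_{\rm BR}$ for the average over gates and outcomes.

**Theorem 1.** *For every family satisfying (4) there is a random finite list $(\beta_i,c_i,W_i)$ with the property below. Here $\beta_i\in\{1,2,4\}$, $c_i\ge0$, and the $W_i$ are finite multisets of positive weights with total sum one.*

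*Given the list, draw $(z^i;y^i)\sim\mathsf Y_{\beta_i}(c_ix)$ independently. Let $y$ consist of all the numbers $wy^i_j$ with $w\in W_i$, and let $z=\sum_i\sum_{w\in W_i}wz^i$. If $q\to\infty$ and $t/q\to x>0$, then for every observable*

$$
\langle\varphi(\rho_t)\rangle_{\rm BR}\longrightarrow\mathbb E\big[z\,\varphi(y/z)\big].
\tag{5}
$$

*The list is a shift-invariant function of the stationary measurement record and does not depend on $x$. It is deterministic if the record is ergodic.*

A sector with $c_i=0$ does not purify on this time scale. In irreducible cases the list can be read off the Kraus operators. Embed $M_n(\mathbb F)$ in $M_d(\mathbb C)$ in the standard way, with $d=n$ for $\mathbb R$ and $\mathbb C$, and $d=2n$ for $\mathbb H$.

**Corollary 2.** *Assume (4) and that all blocks $J_{a,uv}$ lie in $M_n(\mathbb F)$. Assume that, for some $\ell$ and each string $(a_1,\dots,a_\ell)$ in a set of positive measure, the products $J_{a_\ell,u_\ell v_\ell}\cdots J_{a_1,u_1v_1}$ span $M_n(\mathbb F)$ over $\mathbb R$. Then the list has a single deterministic entry, with $\beta=\dim_{\mathbb R}\mathbb F$. Its weights are $\{1\}$ for $\beta=1,2$ and $\{\frac12,\frac12\}$ for $\beta=4$.*

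### C. Approximate time-reversal symmetry

A symmetry can be weakly broken only if the Kraus operators depend on $q$. We therefore also consider any ensemble of complex $q\times q$ Kraus operators that is invariant under $K\mapsto O^TKO$ for all $O\in\mathcal O(q)$.

As in Ref. [1], we weight a trajectory by the $N$th power of its probability. Born's rule is $N=1$ and forced measurements are $N=0$. A scalar factor in $K$ only reweights the law of a single step. We absorb it into that law and normalize

$$
\operatorname{Tr}K^\dagger K=q,\qquad \operatorname{Tr}K^TK=q\kappa,\qquad 0\le\kappa\le1 .
$$

The matrix $K$ is real exactly when $\kappa=1$. With independent steps, $M_t=K_t\cdots K_1$, $A_t=M_t^\dagger M_t/q$ and $Z=\operatorname{Tr}A_t$, the averages are

$$
\langle\varphi\rangle^{(N)}=\mathbb E[Z^N\varphi(\rho_t)]\,/\,\mathbb E[Z^N].
$$

Define

$$
\tau=\frac{\operatorname{Tr}(K^\dagger K-1)^2}{q^2},\qquad
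t_{\rm P}=\frac1{\mathbb E\tau},\qquad
\eta_q=t_{\rm P}\,\mathbb E(1-\kappa^2),\qquad
\Theta_q(d\kappa)=t_{\rm P}(1-\kappa)\,\mathbb P(d\kappa).
$$

Thus $\eta_q$ is the rate of time-reversal breaking in units of $1/t_{\rm P}$.

**Theorem 3.** *Let $q\to\infty$ and $t/t_{\rm P}\to x>0$, and assume the Lindeberg condition $\varepsilon_q:=t_{\rm P}\mathbb E\tau^2\to0$.*

*(a) If $\eta_q\to0$, then $\operatorname{spec}A_t\to\mathsf Y_1(x)$ in law.*

*(b) If $\eta_q\to\infty$, then $\operatorname{spec}A_t\to\mathsf Y_2(x)$ in law.*

*(c) If $\Theta_q$ converges weakly to a finite measure $\Theta$ on $[0,1]$, then $\operatorname{spec}A_t$ has a limit law that depends only on $\Theta$ and $x$.*

*In each case $\langle\varphi\rangle^{(N)}$ converges for every real $N\ge0$. In case (c), with $\eta=\lim\eta_q$,*

$$
\lim_q\,\langle\operatorname{Tr}\rho_t^2\rangle^{(N)}=x+\frac{x^2}2+\frac{4N-11-\eta}{6}\,x^3+O(x^4).
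\tag{6}
$$

*Conversely, the Born purity converges for all $x$ to that of $\mathsf Y_1$ only if $\eta_q\to0$, and to that of $\mathsf Y_2$ only if $\eta_q\to\infty$.*

*If also $\varepsilon_q(\log\log q)^2\to0$, then in each case the Born averages of all $S_n$ with $n\ge1$ converge to those of the limit law, which are finite.*

The Lindeberg condition plays the role of the suppression of composite domain walls assumed in Refs. [1, 4].

## II. Reduction to finitely many vectors

Constants $C$ may depend on the fixed dimensions, on $x$ and on the order of a moment, but not on $q$. Unmarked matrix norms are Frobenius norms.

### A. Recovering the spectrum from corners

Let $A$ be a positive matrix over $\mathbb F$, and let $g$ be an independent standard Gaussian matrix over $\mathbb F$ with $k$ columns. We call $g^\dagger Ag$ a *corner* of $A$.

**Lemma 4.** *For fixed $A$, the mean distance between $\operatorname{spec}A$ and $\operatorname{spec}(g^\dagger Ag/k)$ is at most $3\operatorname{Tr}A/\sqrt k$.*

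*Proof.* The matrix $g^\dagger Ag/k$ has the same nonzero eigenvalues as $A+R$, where $R=A^{1/2}(gg^\dagger/k-1)A^{1/2}$. Taking $A$ diagonal, we see that $\mathbb E(\operatorname{Tr}R)^2$ and $\mathbb E\|R\|^2$ are both at most $2(\operatorname{Tr}A)^2/k$. Weyl's inequality finishes the proof. ∎

Suppose that $\mathbb E\operatorname{Tr}A_q=1$ and that, for each $k$, the corners of $A_q$ converge in law to $H^{(k)}$. By Lemma 4, the laws of $\operatorname{spec}A_q$ and of $\operatorname{spec}(H^{(k)}/k)$ are Cauchy in the bounded-Lipschitz metric and have the same limit. This also holds jointly for finitely many matrices with independent $g$'s.

The solution of (2) is unitarily invariant over $\mathbb F$, and its principal submatrices solve (2) in lower dimension. Hence, if $H_x$ has size $k'\to\infty$, the corners of $H_x/k'$ converge to the solution of size $k$. This proves that $\mathsf Y_\beta(x)$ exists. All moments of $\operatorname{Tr}H/k$ are bounded by those of $H_{11}$, so $\mathbb Ez=1$.

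To prove (3), put $z=\operatorname{Tr}H/k$ and $p_n=\operatorname{Tr}(H/k)^n$. By Itô's formula, $z$ is a martingale with quadratic variation $(2/\beta)p_2\,dx$. The process $p_2$ has drift $z^2+(2/\beta-1)p_2$ and quadratic variation $(8/\beta)p_4\,dx\le8p_2^2\,dx$.

After $k\to\infty$, the Gronwall and Burkholder inequalities show that $p_2$ and $z-1$ are $O(x)$ in every $L^n$. They also give $p_2-x=O(x^{3/2})$ in $L^2$, and the drift gives $\mathbb Ep_2=x+(1/\beta-1/2)x^2+O(x^3)$. Now

$$
\mathbb E[p_2/z]=\mathbb Ep_2-\mathbb E[(p_2-x)(z-1)]+\mathbb E[p_2(z-1)^2/z].
$$

Since $p_2/z\le\sqrt{p_2}$, the last two terms are $O(x^{5/2})$.

### B. One scrambling step

**Lemma 5.** *Let $X$ be a real $q\times m$ matrix, with $m$ fixed and $q$ large, and put $G=X^TX$. A Haar matrix $O$ can be coupled to a Gaussian matrix $\Gamma$, with independent centered rows of covariance $G/q$, so that the following holds. For every traceless $q\times q$ matrix $h$, the matrix $\xi=X^TO^ThOX$ has mean zero, and*

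$$
\|\xi\|_{L^n}\le C\,\|G\|\,\frac{\|h\|}{q},\qquad
\|\xi-\Gamma^Th\Gamma\|_{L^n}\le \frac{C}{\sqrt q}\,\|G\|\,\frac{\|h\|}{q}.
$$

*Proof.* The mean vanishes because $\mathbb EO^ThO=0$. Write a standard Gaussian $q\times m$ matrix in polar form as $\Gamma_0=\sqrt q\,F\Sigma$. The frame $F$ is Haar distributed, and $\Sigma^{-1}=1+O(q^{-1/2})$ in every $L^n$. Take $OX=FG^{1/2}$ and $\Gamma=\Gamma_0G^{1/2}/\sqrt q$. Then

$$
F^ThF=\Sigma^{-1}(\Gamma_0^Th\Gamma_0/q)\,\Sigma^{-1}.
$$

The entries of $\Gamma_0^Th\Gamma_0$ are centered Gaussian quadratic forms, with $L^n$ norms at most $C\|h\|$. Hölder's inequality gives both bounds. ∎

## III. The measurement record and the emergent algebra

We prove Theorem 1 for real Kraus operators on $\mathbb R^b\otimes\mathbb R^D$. A complex system is a real one with $D=2d$, in which each eigenvalue of $\rho$ is split into two equal halves. We undo this splitting at the end.

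Define the completely positive maps

$$
\Phi_a(\sigma)=\frac1b\sum_{u,v}J_{a,uv}\,\sigma\,J_{a,uv}^T,\qquad
\Phi_{t,s}=\Phi_{a_t}\circ\dots\circ\Phi_{a_{s+1}} .
$$

View $k$ vectors of $\mathbb R^q\otimes\mathbb R^D$ as a $q\times Dk$ matrix, with Gram matrix $G$. Write $K_a=\sum_\alpha K_\alpha\otimes e_\alpha$ in a basis $e_\alpha$ of the $D\times D$ matrices, and split each $K_\alpha^TK_{\alpha'}$ into its scalar and traceless parts. Lemma 5 shows that a step with outcome $a$ gives

$$
G'=(\Phi_a\otimes\mathrm{id})(G)+\Delta,\qquad
\mathbb E_O\Delta=0,\qquad
\|\Delta\|_{L^n}\le Cq^{-1/2}\|J_a\|^2\|G\|.
\tag{7}
$$

### A. Past and future states

After averaging over the gates, the record has density $\operatorname{Tr}\Phi_{t,0}(1)/D$, which does not depend on $q$. By (4), these densities are consistent at both ends. They define a stationary law $\mathsf P$ on two-sided records.

Write $[Y]=Y/\operatorname{Tr}Y$, and for $r\le s\le t$ put

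$$
\sigma_s^r=[\Phi_{s,r}(1)],\qquad E_s^t=[\Phi_{t,s}^*(1)].
$$

By (4), these are bounded martingales as $r$ decreases and as $t$ increases, respectively. They converge almost surely to stationary sequences $\sigma_s$ and $E_s$.

The joint law of the outcomes in $(r,s]$ and $(s,t]$ has density $D\operatorname{Tr}(E_s^t\sigma_s^r)$ with respect to the product of its marginals. Therefore

$$
\mathsf P\big(\operatorname{Tr}E_s^t\sigma_s^r<\delta\big)\le D\delta ,
\tag{8}
$$

and the bound persists when $r=-\infty$ or $t=\infty$.

Similarly, $\operatorname{Tr}\Phi_{a_s}(\sigma_{s-1}^r)$ and $\operatorname{Tr}\Phi_{a_s}^*(E_s^t)$ are conditional densities of $a_s$. Each is smaller than $\delta\operatorname{Tr}\Phi_{a_s}(1)$ with probability at most $D\delta$. Passing to the limit, we find almost surely

$$
\Phi_{a_s}(\sigma_{s-1})=\lambda_s'\sigma_s,\qquad
\Phi_{a_s}^*(E_s)=\lambda_sE_{s-1},\qquad \lambda_s,\lambda_s'>0 .
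\tag{9}
$$

For positive $D\times D$ matrices $E$ and $\sigma$, put

$$
A(E,\sigma)=\frac{\sigma^{1/2}M_t^TEM_t\,\sigma^{1/2}}{q\operatorname{Tr}E\,\Phi_{t,0}(\sigma)} .
$$

Its trace has mean one over the gates. The Born law of gates and outcomes has density $\operatorname{Tr}A(1,1)$ with respect to $\mathsf P\otimes\text{Haar}$. We work with this product measure until the last step.

**Lemma 6.** *As $q,t\to\infty$, the distance between $\operatorname{spec}A(1,1)$ and $\operatorname{spec}A(E_t,\sigma_0)$ tends to zero in probability.*

*Proof.* By Lemma 4 it suffices to compare corners. Fix $\ell$, let $r=t-\ell$, and put $X=M_rg/\sqrt{q\operatorname{Tr}\Phi_{r,0}(1)}$, so that $\mathbb E\|X\|^2=k$. Applying (7) to the last $\ell$ steps gives, for $E=1$ and for $E=E_t$,

$$
g^TA(E,1)g=\frac{X^T[\Phi_{t,r}^*E]X+o(1)}{\operatorname{Tr}\big([\Phi^*_{t,r}E]\,\sigma_r^0\big)} .
$$

The error tends to zero in probability. Indeed, its conditional $L^2$ norm is at most $q^{-1/2}\|X\|^2$ times a finite function of the record whose law depends only on $\ell$.

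The two bracketed matrices are $E_r^t$ and $E_r$. The law of their difference depends only on $\ell$, and the difference tends to zero in probability as $\ell\to\infty$. The denominators are controlled by (8). Thus $A(1,1)$ can be replaced by $A(E_t,1)$.

Now transpose $E_t^{1/2}M_t\sigma^{1/2}$. This preserves singular values and exchanges past and future. The same argument for the first $\ell$ steps compares $\sigma_\ell^0$ with $\sigma_\ell$, and replaces $A(E_t,1)$ by $A(E_t,\sigma_0)$. ∎

### B. A moving frame

Define

$$
\varrho_s=[E_s^{1/2}\sigma_sE_s^{1/2}],\qquad
V_s=\operatorname{range}\varrho_s,\qquad
\tilde J_s=\lambda_s^{-1/2}E_s^{1/2}J_{a_s}E_{s-1}^{-1/2},
$$

where the inverse is taken on the support. By (9), each $E_s^{1/2}J_{a_s,uv}$ vanishes on $\ker E_{s-1}$. The map $\tilde\Phi_s$ built from $\tilde J_s$ is trace preserving on the support of $E_{s-1}$ and sends $\varrho_{s-1}$ to $\varrho_s$.

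The blocks of $\tilde J_s$ therefore map $V_{s-1}$ into $V_s$, and we restrict them to these spaces. Trace preservation gives $\|\tilde J_s\|^2\le bD$. This bound holds however ill-conditioned the matrices $E_s$ are.

Let $\tilde M_t$ be the product built from the $\tilde J_s$. The factors $E_s^{\pm1/2}$ telescope, so

$$
\operatorname{spec}A(E_t,\sigma_0)=\operatorname{spec}\big(\varrho_0^{1/2}\tilde M_t^T\tilde M_t\,\varrho_0^{1/2}/q\big).
\tag{10}
$$

### C. The emergent algebra

Put $T_s=\tilde\Phi_s^*$, which maps $\operatorname{End}V_s$ to $\operatorname{End}V_{s-1}$. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 7.** *There are stationary unital $*$-algebras $\mathfrak N_s\subset\operatorname{End}V_s$ such that, almost surely:*

*(i) $T_s$ is an isomorphism from $\mathfrak N_s$ onto $\mathfrak N_{s-1}$, and $Y\tilde J_{s,uv}=\tilde J_{s,uv}T_s(Y)$ for $Y\in\mathfrak N_s$.*

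*(ii) Let $\delta_{s,\ell}$ be the supremum of $\|\tilde\Phi_{s,s-\ell}(R)\|_1$ over all $R$ with $\|R\|_1\le1$ and $\operatorname{Tr}RY=0$ for every $Y\in\mathfrak N_{s-\ell}$. Then $\delta_{s,\ell}$ decreases to zero as $\ell\to\infty$.*

*Proof.* Since $T_s(1)=1$,

$$
T_s(Y^TY)-T_s(Y)^TT_s(Y)=\frac1b\sum_{u,v}N_{uv}^TN_{uv},\qquad
N_{uv}=Y\tilde J_{s,uv}-\tilde J_{s,uv}T_s(Y).
$$

Hence $T_s$ is a contraction for the norms $|Y|_s^2=\operatorname{Tr}\varrho_s(Y^TY+YY^T)$. Since $\varrho_{s-1}$ is faithful, $T_s$ preserves the norm of $Y$ exactly when $Y$ and $Y^T$ both satisfy the relation in (i). Such $Y$ form a $*$-algebra on which $T_s$ is multiplicative.

Let $\mathfrak N_s$ be the kernel of the nonnegative quadratic form

$$
Q_s(Y)=|Y|_s^2-\lim_{r\to-\infty}|T_{r+1}\cdots T_sY|_r^2 .
$$

By the preceding paragraph, it is a $*$-algebra that $T_s$ embeds in $\mathfrak N_{s-1}$. The dimensions of $\mathfrak N_s$ and $\mathfrak N_{s-1}$ have the same law, so they are almost surely equal. This proves (i).

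The maps $\tilde\Phi_s$ contract the trace norm and preserve orthogonality to the algebras. Thus $\delta_{s,\ell}\le1$ is nonincreasing in $\ell$. By duality,

$$
\delta_{s,\ell}=\sup_{\|Y\|_{\rm op}\le1}\operatorname{dist}_{\rm op}(Y_\ell,\mathfrak N_{s-\ell}),\qquad
Y_\ell=T_{s-\ell+1}\cdots T_sY .
$$

In finite dimension, $Q_r\ge\theta_r\operatorname{dist}_{\rm op}(\cdot,\mathfrak N_r)^2$ for a stationary sequence $\theta_r>0$. The number $Q_{s-\ell}(Y_\ell)$ is the difference between $|Y_\ell|_{s-\ell}^2$ and its limit, so it tends to zero uniformly on the unit ball. The law of $\theta_{s-\ell}$ does not depend on $\ell$. Hence $\delta_{s,\ell}\to0$ in probability, and by monotonicity almost surely. ∎

## IV. Scaling limit

### A. Decomposition into sectors

Identify all the algebras $\mathfrak N_s$ through Lemma 7(i). By the theorems of Wedderburn and Frobenius, the resulting algebra is $\bigoplus_iM_{m_i}(\mathbb F_i)$ with $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$. This is where the three indices $\beta_i=\dim\mathbb F_i$ arise. There are orthogonal decompositions

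$$
V_s=\bigoplus_i\mathbb F_i^{\,n_i(s)\times m_i},
$$

in which the algebra acts by right multiplication. By Lemma 7(i), $\tilde J_s$ acts by left multiplication with matrices $J_s^i$ over $\mathbb F_i$. Likewise $\tilde M_t$ acts through matrices $M_t^i$.

The restriction of $\varrho_s$ to the algebra does not depend on $s$. It is described by positive definite matrices $\pi_i\in M_{m_i}(\mathbb F_i)$ with $\sum_i\operatorname{Tr}\pi_i=1$. We claim that

$$
\varrho_s:\ (v_i)\longmapsto(\nu_s^i\,v_i\,\pi_i/\beta_i)
\tag{11}
$$

for some positive matrices $\nu_s^i$ of trace one.

States of this form make up a closed set, and the maps $\tilde\Phi$ preserve the form. Start from any such state at time $s-\ell$. Its difference from $\varrho_{s-\ell}$ is orthogonal to the algebra, so at time $s$ it lies within $2\delta_{s,\ell}$ of $\varrho_s$. Letting $\ell\to\infty$ proves the claim.

Let $W_i$ consist of the eigenvalues of $\pi_i/\beta_i$, each repeated $\beta_i$ times. By (11), the spectrum (10) consists of the products of the weights in $W_i$ with the eigenvalues of

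$$
A^i=(\nu_0^i)^{1/2}M_t^{i\dagger}M_t^i(\nu_0^i)^{1/2}/q .
$$

Define the rates

$$
\tau_s^i=\frac1b\operatorname{Tr}\Big[\big((\nu_{s-1}^i)^{1/2}(J_s^{i\dagger}J_s^i-1)(\nu_{s-1}^i)^{1/2}\big)^2\Big],\qquad
c_i=\lim_{t\to\infty}\frac1t\sum_{s\le t}\tau_s^i .
\tag{12}
$$

The $\tau_s^i$ are bounded. The shift acts bijectively on pairs consisting of a record and a simple block of $\mathfrak N_0$, and it preserves $\mathsf P$ times counting measure. By Birkhoff's theorem the limits exist almost surely. The unordered list $(\beta_i,c_i,W_i)$ is shift invariant.

### B. Proof of Theorem 1

Fix a typical record and an integer $k$. Take independent standard Gaussian matrices $g_i$ over $\mathbb F_i$ with $k$ columns, and put

$$
X_s^i=M_s^i(\nu_0^i)^{1/2}g_i/\sqrt q,\qquad H_s^i=X_s^{i\dagger}X_s^i .
$$

Then $H_t^i$ is a corner of $A^i$, and $H_0^i\to1$.

For each reservoir index, the corresponding rows of all the $X_s^i$ form a vector of the real space $\bigoplus_i\mathbb F_i^{\,n_i(s)\times k}$. Let $G_s$ be the sum of the outer products of these $q$ vectors. It obeys (7) for the operators $\tilde J_s$, with uniform constants. The collection $H_s=(H_s^i)$ is a linear function of $G_s$, and $\operatorname{Tr}G_s=\sum_i\operatorname{Tr}H^i_s$.

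Since $\tilde\Phi_s$ is trace preserving, $H_s$ is a martingale. Expanding $(\operatorname{Tr}G_s)^n$ and using (7) gives $\mathbb E\|G_s\|^n\le Ce^{Cs/q}$. The increments of $H$ are therefore $O(q^{-1/2})$ in $L^4$. It follows that the processes $x\mapsto H_{\lfloor xq\rfloor}$ are tight, and that their limit points are continuous martingales.

**Relaxation of the other variables.** Let $G_s^{\rm eq}(H)$ be the operator $(v_i)\mapsto(\nu_s^iv_iH^i/\beta_i)$, and put $R_s=G_s-G_s^{\rm eq}(H_s)$. The mean evolution sends $G_{s-1}^{\rm eq}(H)$ to $G_s^{\rm eq}(H)$. Hence $R_s$ follows the mean evolution up to an error $O(q^{-1/2})$ in $L^2$ per step.

Embed the space of rows in $V_s\otimes\mathbb R^k$ by placing column $j$ in the first column of the $j$th copy of $V_s$. This embedding commutes with the dynamics. The pairing of each of the $k^2$ blocks of a Gram matrix with $\mathfrak N_s$ depends only on its $H$. The matrices $G_s$ and $G_s^{\rm eq}(H_s)$ have the same $H$, so every block of $R_s$ is orthogonal to $\mathfrak N_s$. Lemma 7(ii) gives

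$$
\|R_s\|_{L^2}\le C\delta_{s,\ell}+C\ell q^{-1/2},\qquad \ell\le s\le t .
$$

The ergodic average of $\delta_{\cdot,\ell}$ decreases almost surely to zero with $\ell$. Consequently

$$
\frac1q\sum_{s\le t}\|R_s\|_{L^2}\longrightarrow0 .
\tag{13}
$$

**The covariance.** By Lemma 5, the conditional covariance of $H_s-H_{s-1}$ can be computed with Gaussian rows of covariance $G_{s-1}/q$. The error is at most $Cq^{-3/2}\|G_{s-1}\|^2$. By Wick's formula, the Gaussian answer is $q^{-1}$ times a quadratic form in $G_{s-1}$ with bounded coefficients. Replacing $G_{s-1}$ by $G^{\rm eq}_{s-1}(H_{s-1})$ thus costs at most $Cq^{-1}\|R_{s-1}\|\|G_{s-1}\|$. By (13), the sum of all these errors tends to zero in $L^1$.

At $G^{\rm eq}$ the sectors are independent, and the Gaussian matrix of sector $i$ is $\nu^{1/2}gH^{1/2}/\sqrt q$. We omit the indices for the moment. The increment is

$$
H^{1/2}g^\dagger hg\,H^{1/2},\qquad h=q^{-1}\,1_{q/b}\otimes\nu^{1/2}(J^\dagger J-1)\nu^{1/2}.
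$$

The matrix $h$ is Hermitian and traceless, with $\operatorname{Tr}h^2=\tau_s^i/q$. Diagonalizing it over $\mathbb F_i$ gives

$$
g^\dagger hg\overset d=\sum_jh_j(\gamma_j\gamma_j^\dagger-1),
$$

with independent standard Gaussian vectors $\gamma_j$. The covariance of the increment is therefore $\tau_s^i/q$ times that in (2).

**Conclusion.** By (12), every limit point solves the martingale problem of independent copies of (2), run at speeds $c_i$ and started at the identity. This problem has a unique solution. By Lemma 4, the spectra of the $A^i$ converge jointly to independent copies of $\mathsf Y_{\beta_i}(c_ix)$.

Average over the record and apply Lemma 6. Then $\operatorname{spec}A(1,1)$ converges to the pair $(z;y)$ of the theorem. The traces have mean one both before and after the limit, so they are uniformly integrable. The function $z\varphi(y/z)$ extends continuously to $\Omega$, and (5) follows.

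For a complex system, multiplication by $i$ belongs to $\mathfrak N_s$ and commutes with $\varrho_s$. Every weight in $W_i$ then has even multiplicity. Merging equal weights in pairs recovers the complex spectrum. ∎

### C. Specialization to the ten symmetry classes

*Proof of Corollary 2.* We work on $\mathbb R^D=\mathbb F^n$. The spanning condition implies that the $\ell$th power of $\bar\Phi=\int\Phi_a\,d\mu$ sends every nonzero positive element of $M_n(\mathbb F)$ to a positive definite one. Thus $\bar\Phi^j(\sigma)\to1/D$ for every $\mathbb F$-linear state $\sigma$. The record is therefore mixing, and hence ergodic.

All the operators constructed in Sec. III B are $\mathbb F$-linear, so $\mathfrak N_s$ contains the right multiplications by $\mathbb F$. With positive probability a spanning string occupies $(s-\ell,s]$. The products of the blocks of $\tilde J$ then span all $\mathbb F$-linear maps $L:V_{s-\ell}\to V_s$.

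By Lemma 7(i), each $Y\in\mathfrak N_s$ satisfies $YL=LY'$ for all such $L$, with a single $Y'$. It follows that $Y$ commutes with $\operatorname{End}_{\mathbb F}V_s$, so it is a right multiplication. By ergodicity, $\mathfrak N_s\cong\mathbb F$ almost surely. ∎

In the examples (1), the blocks of the projectors generate $\mathbb R$, $\mathbb C$ and $\operatorname{span}_{\mathbb R}\{1,iX,iY,iZ\}=\mathbb H$. The spanning condition holds with $\ell\le2$. The states $E_s$ and $\sigma_s$ are scalar, and (12) gives $c=1$ in all three cases.

The remaining seven Altland–Zirnbauer constraints have the form $K^\dagger\vartheta(K)\propto1$, where $\vartheta$ is an involutive $*$-automorphism of $\mathfrak A=M_n(\mathbb F)$. We impose them on the many-body Kraus operators, rather than on single-particle operators of free fermions. Corollary 2 does not involve $\vartheta$. Under its spanning condition the classes are therefore as follows.

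| Group of Kraus operators, up to scalars | $\mathfrak A$ | $\vartheta$ | $\beta$ |
|---|---|---|---|
| $GL(q,\mathbb R)$ | $\mathbb R$ | none | 1 |
| $O(q,q)$ | $M_2(\mathbb R)$ | $\operatorname{Ad}Z$ | 1 |
| $Sp(2q,\mathbb R)$ | $M_2(\mathbb R)$ | $\operatorname{Ad}Y$ | 1 |
| $GL(q,\mathbb C)$ | $\mathbb C$ | none | 2 |
| $O(q,\mathbb C)$ | $\mathbb C$ | conjugation | 2 |
| $U(q,q)$ | $M_2(\mathbb C)$ | $\operatorname{Ad}Z$ | 2 |
| $Sp(2q,\mathbb C)$ | $M_2(\mathbb C)$ | $\operatorname{Ad}Y\circ$ conjugation | 2 |
| $GL(q,\mathbb H)$ | $\mathbb H$ | none | 4 |
| $O^*(2q)$ | $\mathbb H$ | $\operatorname{Ad}i$ | 4 |
| $Sp(q,q)$ | $M_2(\mathbb H)$ | $\operatorname{Ad}Z$ | 4 |

The examples (1) realize the three unconstrained rows. To realize the others with $c>0$, take $b=4$ and let $\mathfrak A_\pm$ be the eigenspaces of $\vartheta$. Choose a Hermitian involution $P=P_0\otimes p$, with $P_0$ real and traceless and $p\in\mathfrak A_-$. At each step, with equal probability, either apply a Haar unitary of $M_4(\mathbb R)\otimes\mathfrak A_+$, or measure with Kraus operators proportional to $\cosh\lambda\pm P\sinh\lambda$, where $\lambda>0$.

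The blocks of the unitary span $\mathfrak A_+$ on a nonempty open set, and those of the measurement span $\{1,p\}$. In each row $\mathfrak A_+\,p\,\mathfrak A_+=\mathfrak A_-$, so the spanning condition holds with $\ell=3$. Again $E_s$ and $\sigma_s$ are scalar, and (12) gives $c=\tanh^2(2\lambda)/2n$.

The moving algebra cannot be replaced by the fixed symmetries of the Kraus operators. Add to the first example in (1) an unmeasured qutrit driven by Haar unitaries. The process then has no antiunitary symmetry. Its spectrum is nevertheless three copies of the $\beta=1$ spectrum.

## V. Weak breaking of time reversal

We now prove Theorem 3, except for its last sentence, which is proved in the Supplemental Material.

Let $g$ be a standard complex Gaussian $q\times k$ matrix and $X_t=M_tg/\sqrt q$. The real Gram matrix $G$ of $(\operatorname{Re}X,\operatorname{Im}X)$ is equivalent to the pair

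$$
H=X^\dagger X,\qquad S=X^TX .
$$

The matrix $H_t$ is a corner of $A_t$, and $(H_0,S_0)\to(1,0)$. Write $K^\dagger K=1+qh$ and $K^TK=\kappa+qh'$, with $h$ and $h'$ traceless. By invariance, $(H,S)$ is a Markov chain with steps

$$
H'=H+qX^\dagger O^ThOX,\qquad S'=\kappa S+qX^TO^Th'OX ,
\tag{14}
$$

where $O$ is Haar and independent of $K$. We have $\|h\|^2=\tau$. Since $\|K^TK\|\le\|K^\dagger K\|$, we also have $\|h'\|^2\le\tau+(1-\kappa^2)/q$.

Lemma 5 gives $\mathbb E(\operatorname{Tr}H')^n\le(1+C/t_{\rm P})(\operatorname{Tr}H)^n$. Thus all moments of $G_t$ are bounded. So are those of $Z=\mathbb E[H_{11}\mid A_t]$.

### A. Fast breaking

The noise in (14) is centered, so

$$
\mathbb E\|S'\|^2\le\Big(1-\frac{\eta_q}{t_{\rm P}}\Big)\|S\|^2+\frac{C}{t_{\rm P}}\Big(1+\frac{\eta_q}q\Big)\|H\|^2 .
$$

Iterating gives $\mathbb E\|S_s\|^2\le C(\eta_q^{-1}+q^{-1})$ for $s\le t$.

When $S=0$, the Gaussian rows of Lemma 5 are circular complex Gaussians. The computation of Sec. IV B now applies with $S$ in place of $R$. It shows that the covariance of the martingale $H$ tends to that of (2) with $\beta=2$. The fourth moments of its increments sum to $O(\varepsilon_q)$. This proves (b).

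### B. The crossover

Assume $\Theta_q\to\Theta$. The matrix $h'-h$ is the traceless part of $2i(\operatorname{Im}K)^TK/q$, and $\|\operatorname{Im}K\|^2=q(1-\kappa)/2$. Also $\|K\|_{\rm op}^2\le q\sqrt\tau+1$. Therefore

$$
\|h'-h\|^2\le\zeta^2:=2(1-\kappa)(\sqrt\tau+1/q).
$$

Since $h'$ is symmetric, it follows that $\|h-\operatorname{Re}h\|\le\zeta$. For every $u>0$,

$$
t_{\rm P}\,\mathbb E[(1-\kappa)\sqrt\tau]\le u\,\eta_q+u^{-4}\varepsilon_q .
$$

Hence $t_{\rm P}\mathbb E\zeta^2\to0$.

Let $f$ be smooth and compactly supported, and expand $f(H',S')$ to second order around $(H,\kappa S)$. The linear term has mean zero. In the quadratic term, replace $h$ and $h'$ by $\operatorname{Re}h$, use the Gaussian rows of Lemma 5, and evaluate the Hessian at $(H,S)$. Up to a polynomial factor in $\|G\|$, the total error is at most

$$
C\big(\tau^{3/2}+\zeta^2+\zeta\sqrt\tau+\tau q^{-1/2}\big).
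$$

Its mean is $o(1/t_{\rm P})$ by the Cauchy–Schwarz inequality. The rescaled generator therefore converges, locally uniformly, to

$$
\mathcal Lf=\mathcal L_1f+\int\frac{f(H,\kappa S)-f(H,S)}{1-\kappa}\,\Theta(d\kappa).
\tag{15}
$$

Here $\mathcal L_1$ is the generator of (2) for the real $2k\times2k$ matrix $G$, and the integrand is extended continuously to $\kappa=1$. Together with the moment bounds, this gives tightness, and every limit point solves the martingale problem for $\mathcal L$ [21, Secs. 3.9 and 4.8].

This martingale problem is equivalent to a stochastic equation driven by Brownian and Poisson noise [22]. Its coefficients are locally Lipschitz for $G>0$, and the initial point is $G=\frac12 1_{2k}$.

The pair $(H,\kappa S)$ is a convex combination of $(H,S)$ and $(H,-S)$. The latter is the Gram matrix of $iX$, so it has the same trace and determinant as $G$. The second term of (15) thus preserves $\operatorname{Tr}G$ and, by concavity, cannot lower $\log\det G$. As for (2), the solution stays positive definite and is unique. Lemma 4 now proves (c).

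If $\eta_q\to0$, then $\Theta=0$. Real ensembles also have $\Theta=0$, and for them the same computation with real $g$ gives (2) with $\beta=1$. This proves (a).

In all three cases the limit of $H_{11}$ is positive, and $\mathbb P(Z<\delta)\le\mathbb P(H_{11}<\sqrt\delta)+\sqrt\delta$. Hence $z>0$ almost surely. With the moment bounds, this gives convergence of $\langle\varphi\rangle^{(N)}$ for every $N\ge0$.

### C. Replicas and the small-$x$ expansion

Take $k=N$ to be an integer. For a pairing $p$ of the $2N$ columns of $X$ and $\bar X$, put $m_p=\prod_{(v,w)\in p}v^Tw$. By Wick's formula, $\mathcal L_1m_p=\sum_{p'}\mathsf A_{pp'}m_{p'}$. Here $\mathsf A$ is the adjacency matrix of Ref. [1], which joins pairings that differ by re-pairing two pairs.

The second term of (15) multiplies $m_p$ by $-\Lambda_p$, where

$$
\Lambda_p=\int\frac{1-\kappa^{2j(p)}}{1-\kappa}\,\Theta(d\kappa)
$$

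and $j(p)$ counts the pairs joining two columns of $X$.

Pairings with $j=0$ are permutations. If a permutation $\sigma$ has cycle lengths $n_j$, the average of $m_\sigma$ over $g$ is $\prod_j\operatorname{Tr}A_t^{n_j}$. At $(H,S)=(1,0)$ only the identity pairing is nonzero. Therefore

$$
\lim_q\mathbb E\prod_j\operatorname{Tr}A_t^{n_j}=\big[e^{x(\mathsf A-\Lambda)}\big]_{\sigma,\mathbf 1}.
\tag{16}
$$

For $\Theta=0$ this is the orthogonal replica formula of Ref. [1].

Its continuation in $N$ is valid order by order in $x$. Let $P$ be a product of power sums of $y$ of total degree $n$, so that $0\le P\le z^n$. For real $N\ge0$, Taylor's formula gives

$$
\Big|z^{N-n}P-\sum_{j<2\ell}\binom{N-n}{j}(z-1)^jP\Big|\le C(z-1)^{2\ell}(1+z)^{N+n}.
$$

The limit of $H_{11}$ is a continuous martingale with quadratic variation at most $2H_{11}^2\,dx$. By the Jensen and Burkholder inequalities, the right side has mean $O(x^\ell)$. Hence $\mathbb E[z^{N-n}P]$ has an asymptotic series in $x$ whose coefficients are polynomials in $N$. They are determined by their values at large integers.

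Each edge of the pairing graph lies in exactly one triangle. The graph has degree $N(N-1)$ and has $N(N-1)(3N^2+N-11)$ closed walks of length four at each vertex [1, Supplemental Material]. The common neighbor of $\mathbf 1$ and $(12)$ has $j=1$, and so has $\Lambda_p=\eta$. Thus

$$
\mathbb E\Big[z^{N-2}\sum_jy_j^2\Big]=x+\frac{x^2}2+\frac{3N^2+N-11-\eta}6x^3+O(x^4),
$$

$$
\mathbb Ez^N=1+\frac{N(N-1)}2x^2+O(x^3).
$$

Their ratio is (6).

Every sequence of ensembles has a subsequence along which either $\eta_q\to\infty$ or $\Theta_q$ converges. By (3) and (6), the limiting Born purity distinguishes $\eta=0$, $0<\eta<\infty$ and $\eta=\infty$. This proves the converse statements. ∎

As an example, insert a gate $e^{-i\epsilon Z}$, conjugated by an independent Haar orthogonal matrix, in every step of a real process. This leaves $\tau$ unchanged and gives $\eta_q=(1+o(1))\,t_{\rm P}\sin^22\epsilon$. The crossover occurs at $\epsilon\sim t_{\rm P}^{-1/2}$.

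## VI. Conclusions

We have identified the symmetry that governs slow purification in two settings with Haar scrambling.

- **Fixed circuits coupled to a reservoir.** If the averaged channel is unital, Born-rule purification is always built from the three Dyson spectra. The indices, weights and rates are determined by the algebra $\mathfrak N_s$, the states $\varrho_s$ and Eq. (12).
- **Weakly broken time reversal.** Under orthogonal invariance and the Lindeberg condition, the number $\eta_q$ decides between the orthogonal class, the unitary class and the crossover.

Our results do not cover spatially local circuits with a finite density of measurements. There the monitored part grows with the system, and the relaxation in Lemma 7 would have to be controlled uniformly in its size. Theorem 1 also relies on Born's rule and on unitality, which make the past and future states martingales. Its analogue for forced measurements, or for circuits with resets, remains open.

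## Supplemental Material: convergence of the averaged entropies

Let $e_k$ denote the $k$th elementary symmetric function of the eigenvalues, and put $\mathcal E_k=e_k(K^\dagger K)/\binom qk$. The mean of the $k$th exterior power of $K^\dagger K$ commutes with all signed permutations, so it is scalar. Hence

$$
\mathbb E[k!\,e_k(A_t)]\le(\mathbb E\mathcal E_k)^t,\qquad
\mathcal E_k=\sum_{j\le k}\frac{\binom kj}{\binom qj}\,q^je_j(h).
$$

Here $e_1(h)=0$ and $e_2(h)=-\tau/2$. The bound $|\det(1+wh)|\le e^{|w|^2\tau/2}$ and Cauchy's estimate give $|e_j(h)|\le\sqrt e\,\tau^{j/2}$. The coefficient of $e_j(h)$ is at most $k^j$. Thus, for $k\ge2$,

$$
\mathcal E_k\le1-k^2\tau/8\qquad\text{whenever }k^2\tau\le1/400 .
$$

In all cases $\mathcal E_k\le1$, by Maclaurin's inequality.

Let $k_*=\lfloor\min(q,(800\varepsilon_q)^{-1/2})\rfloor$. For $k\le k_*$, the event $k^2\tau>1/400$ carries at most half of $\mathbb E\tau$. It follows that $\mathbb E\mathcal E_k\le1-k^2/(16t_{\rm P})$.

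Let $r_j$ be the sum of all eigenvalues of $A_t$ except the $j$ largest. Choosing $k$ distinct indices one at a time shows that $k!\,e_k(A_t)\ge r_{k-1}^k$. By Jensen's inequality, for large $q$,

$$
\mathbb Er_{k-1}\le e^{-kx/20},\qquad 2\le k\le k_* .
$$

The number $\mathbb Er_j$ is also the Born average of $\sum_{i>j}p_i$, where $p_i$ are the eigenvalues of $\rho_t$. Use $-p_i\log p_i\le2p_i\log i+i^{-2}$ and sum by parts. For $m<k_*$ this gives

$$
\Big\langle-\sum_{i>m}p_i\log p_i\Big\rangle_{\rm BR}
\le\frac1m+Ce^{-mx/20}(1+\log m)+2e^{-k_*x/20}(1+\log q).
$$

The last term tends to zero when $\varepsilon_q(\log\log q)^2\to0$. Thus $S_1$ is approximated in mean, uniformly as $q\to\infty$, by bounded continuous observables. It is uniformly integrable, and its Born average converges to the finite average of the limit law. Since $0\le S_n\le S_1$, the same holds for every $n>1$. ∎
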